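# The price of space efficiency in dynamic programs on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many optimization problems, including the construction of wavelet synopses, are solved by a (min,+) dynamic program over a tree. The optimum value can be computed with few tables in memory. Recovering the solution in small space requires recomputation, and the known general methods lose a nearly logarithmic factor in time. We consider programs on a binary tree with $n$ nodes and height $h$, with $w$ table entries and at most $R$ known rules per node. We recover the exact optimum in $O(n+w\log n)$ space and expected time $O(nR\sqrt h)$. On balanced trees the overhead is thus $O(\sqrt{\log n})$. The main tool is a short fingerprint of a table which confines every back-pointer to a short list.

We also show that the factor $\sqrt h$ is optimal among algorithms that read the data by nested bottom-up scans in a fixed order. This holds for heights from $\Theta(\log n)$ to $\Theta((\log n/\log\log n)^2)$, with $n$ and $w$ polynomially related. Finally, with random access to the input, write-only output and $S\ge\log n$ bits of memory, a program with four states needs time $\Omega(n\log n/\log S)$.

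## 1 Introduction

A dynamic program (DP) has two memory requirements. Its *working space* suffices to compute the optimum value. Its *total space* also holds the back-pointers that lead to the solution. Guha [9] showed that the distinction is unnecessary for several histogram and wavelet problems. His algorithms find the interface between two halves of the optimum, discard everything else, and recurse. He asked how general this phenomenon is.

The recursion costs $f(n)\le g(n)+2f(n/2)$, where $g$ is the time to find an interface. In the examples of [9] the costs of the levels decrease geometrically, so recomputation is essentially free. If the tables do not shrink with the subproblem, then $g$ is linear in $n$ and every level costs as much as the first. Two standard examples behave this way.

**Example 1: Unrestricted wavelet synopses.** We want the fewest Haar coefficients that meet a maximum error bound, with values taken from a grid [10, 13]. A table at a node of the coefficient tree is indexed by the $w$ possible contributions $x$ of its ancestors. Choosing the coefficient $\delta$ passes $x+\delta$ and $x-\delta$ to the children, and costs 1 unless $\delta=0$. The smallest size is found in $O(nw^2)$ time.

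**Example 2: Labeling a tree.** We assign one of $w$ labels to each node so as to minimize a sum of node costs and edge costs. This includes weighted parsimony [19] and maximum a posteriori inference in tree models. The value again takes $O(nw^2)$ time.

The logarithmic loss is the usual one for the divide and conquer method that began with Hirschberg [12]. Bodlaender and Telle [2] incur it on tree decompositions, in only twice the space of the decision version. Nye [17] gives a general small-space traceback for path-shaped solutions, in polynomial time. With $S$ words one can keep about $S/w$ interfaces at once (compare [15]), which saves a factor of $\log(S/w)$. When $n$ and $w$ are polynomially related and the space is nearly linear, these methods leave an overhead of order $\log n/\log\log n$.

**Question.** *For dynamic programs on trees:*

1. *Is there a general technique that beats level-by-level recomputation in linear space?*
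2. *What is the least overhead that recomputation can achieve?*
3. *Can the overhead always be made constant, so that working space is redundant in general?*

### 1.1 Our contributions and overview

- **A general algorithm (Sections 3 and 4).** For every (min,+) tree program, as defined in Section 2, we find the optimum in $O(n+w\log n)$ words and expected time $O(nR\sqrt h)$. The output is always exact. For Example 1, and for Example 2 on balanced binary trees, the time is $O(nw^2\sqrt{\log n})$.
- **A matching bound for nested scans (Section 5).** Algorithms that access the data by re-running the bottom-up order on subtrees need overhead $\Omega(\sqrt h)$ in the range stated in the abstract. They may compute and store arbitrary functions of what they read. On complete trees the bound persists with $w\,2^{c\sqrt{\log n}}$ bits, for a constant $c>0$, although the solution fits in memory.
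- **A bound for random access (Section 6).** With read-only input and write-only output, linear time requires $n^{\Omega(1)}$ bits of memory for a program with four states. Its working space is polylogarithmic.

Several ingredients are borrowed. Lower bounds derived from sampled states resemble the landmarks of Goldberg and Harrelson [8]. Counting the items that beat a sample follows Clarkson and Shor [6]. Confining a hidden object by a small fingerprint is the idea of the container method [14, 1, 20]. Section 5 is a round elimination argument for pointer chasing, in the tradition of [16, 11]. Section 6 combines the method of Borodin and Cook [3] with accounting over several scales, as in [18]. A bound of the same form as in Section 6 is known for a pebble game on binary trees [4].

## 2 Definitions and Preliminaries

Logarithms are to base 2. A *tree program* has a rooted tree with $n$ nodes and height $h\ge1$, in which each node has at most two children. The *states* are $[w]=\{1,\dots,w\}$. Each node $v$ has a *data vector* $\theta_v\in\mathbb R^w$.

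Each internal node has a set of *rules*. These are distinct triples $(x,y,z)$ of states with real costs $c_v(x,y,z)$, and every $x$ begins at least one rule. If $v$ has children $v_L,v_R$, its table is

$$E_v[x]=\theta_v[x]+\min_{(x,y,z)}\big\{c_v(x,y,z)+E_{v_L}[y]+E_{v_R}[z]\big\}.$$

A leaf has $E_v=\theta_v$. A node with one child uses $z=1$ and $E_{v_R}=0$. Forbidden choices are given a large cost. The *back-pointer* of $x$ is the lexicographically first rule attaining the minimum.

**Problem 1 (Traceback).** *Output the state of every node, obtained by following back-pointers from a best state of the root.*

Let $R\ge w$ bound the number of rules at a node. The rules are read-only. We assume they can be listed in constant time each, grouped by $y$ or by $z$, and that a group can be listed repeatedly. A vector $\theta_v$ can be read in $O(R)$ time. A word holds a cost or an integer of $O(\log nw)$ bits. Costs are only added, subtracted and compared.

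Both examples have $R=O(w^2)$. For Example 2, put a node on each edge to carry the edge costs, and use the rules $(x,x,x)$ at branching nodes.

Write $|v|$ for the number of nodes in the subtree of $v$. We order children so that $|v_L|\ge|v_R|$. Evaluating the tables in post-order then takes $O(nR)$ time and keeps $O(\log n)$ tables at once.

**Nested scans.** Place the data vectors in post-order. A *nested-scan algorithm* knows the tree and the rules, and reads the vectors with a forward-moving head. Just after reading $\theta_v$, it may *rewind at $v$*, returning the head to the first node of the subtree of $v$. It stops after some reading of the root.

A *scan of $u$* starts when the head arrives at the first node of the subtree of $u$, except by a rewind at a proper descendant of $u$. It ends when $\theta_u$ is read. Multi-pass streaming is the case of rewinding only at the root. Recursive recomputation of subtrees is also of this form.

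The following is the interface method of [9] in our setting. See also [2].

**Lemma 2.1** *If the state of $u$ is known, all states below $u$ can be found with $O(1+\log|u|)$ scans. Each takes $O(|u|R)$ time, and the space is $O(|u|+w\log n)$.*

**Proof:** The nodes with unknown states form connected pieces. Choose a centroid in each piece. During a scan, consider the ancestors $v$ of the centroid within its piece, including the centroid itself. Attach to each entry $E_v[x]$ the state that the centroid receives when $v$ has state $x$. This is copied along the back-pointer. The parent of the top of the piece has a known state, which selects the correct entry. One scan therefore resolves all the centroids and halves every piece. ∎

## 3 The general technique

We want to resolve many levels with two scans. Storing the back-pointers of the top $d$ levels would need $2^dw$ words. But the state at the top is known, and very few of these pointers will be followed. The first scan will narrow down which ones these are, and the second will store only those.

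Fix a node whose children have tables $g$ and $g'$, and let $(x,y_x,z_x)$ be the back-pointer of $x$. We prove the next lemma in Section 4.

**Lemma 3.1 (Fingerprints)** *Let $q\ge2$ be a power of two with $q^4\le w$. From $g$ and $g'$ we can compute a fingerprint of $O(w/q)$ words, in expected time $O(q^8R)$. The fingerprint and the rules determine, for every $x$, a list of at most $q^4$ states that contains $y_x$. The lists of any $w/q^4$ or fewer states can be produced in time $O(q^4R)$. Both computations use $O(w)$ space. The same holds for $z_x$.*

The algorithm has parameters $d$ and $q$ with $q^{5d}\le w$. It is given in Figure 1.

```
Algorithm Trace(u)            /* the state of u is known */
1. If |u| <= d q^9, finish by Lemma 2.1 and return.
2. The crown is the set of nodes v at distance less than d
   below u (including u) with |v| > |u|/q.
3. Scan u. At each crown node store the fingerprints for
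   its children.
4. Let C[u] contain only the state of u. Going down the
   crown, for each crown child v' of v, let C[v'] be the
   union of the lists for v' of the states in C[v].
5. Scan u again. At each crown node v store the
   back-pointers of the states in C[v].
6. Follow these pointers from u. This fixes the states of
   the crown nodes and of their children.
7. From left to right, call Trace(v') for each child v' of
   a crown node that is not itself in the crown.
```

Figure 1: The algorithm Trace

**Lemma 3.2** *Lines 2–6 are correct, and take expected time $O(|u|R)$ and space $O(dw+w\log n)$.*

**Proof:** The crown is closed under taking parents up to $u$. It has fewer than $q$ nodes at each depth, so at most $dq$ in all. The fingerprints therefore occupy $O(dw)$ words.

By Lemma 3.1 and induction, $C[v]$ contains the true state of $v$. Its size is at most $q^{4(d-1)}\le w/q^4$, so Lemma 3.1 applies in Line 4. All the sets together have at most $dq\cdot q^{4(d-1)}\le dw$ elements.

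Besides the two scans, we spend expected time $O(dq\cdot q^8R)$. This is $O(|u|R)$ because of Line 1. ∎

**Theorem 3.3** *Traceback for any tree program can be done exactly in $O(n+w\log n)$ words and expected time $O(nR\sqrt h)$. The algorithm uses nested scans and reads each data vector $O(\sqrt h)$ times.*

**Proof:** In a first scan, store all back-pointers of the nodes with $|v|>wh$. There are at most $n/(wh)$ such nodes at each depth, so this takes $O(n)$ words. We learn the state of the root, of these nodes, and of their children.

Put $\mu=\log\min(n,w)$ and $d=\lceil\sqrt h\,\rceil$. What remains is a collection of disjoint subtrees with known root states. Each has at most $\min(n,wh)\le2^\mu h$ nodes.

If $\mu<5d$, Lemma 2.1 finishes each subtree in $O(1+\mu+\log h)=O(d)$ scans.

Otherwise let $q=2^{\lfloor\mu/(5d)\rfloor}$ and call Trace on each subtree. We have $q\ge2$, $q^{5d}\le w$ and $d\le\log n$. Since $\mu\le\log n\le h+1$, we also have

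$$\frac{\mu}{10d}\le\log q\le d .$$

Each recursive call either descends $d$ levels or divides the size by at least $q$. The first can happen at most $h/d\le d$ times along a chain of calls. The second can happen at most $(\mu+\log h)/\log q\le20d$ times, because $\log h\le 2d\le\mu$. Line 1 adds $O(\log(dq^9))=O(d)$ scans.

Calls at the same depth of recursion work on disjoint subtrees, so the expected time is $O(nRd)$. Only the states found are retained after Line 6, which gives the space bound. Line 7 is carried out during a third scan of $u$, which passes over the crown nodes and rewinds within the subtrees of the recursive calls. ∎

## 4 Constructing the fingerprint

We now prove Lemma 3.1 for $y_x$. The case of $z_x$ is symmetric. Recognizing a back-pointer involves three unknown numbers: the minimum at $x$, $g(y)$ and $g'(z)$. We eliminate them one at a time.

**Removing ties.** Number the triples lexicographically by $i(e)\in[w^3]$. Replace the cost of a rule $e$ by $(c(e),i(e),i(e)^2)$, which we still call $c(e)$. Replace a table value $t$ by $(t,0,0)$. These triples are added coordinatewise and compared lexicographically. The least positive element of $\mathbb R\times\mathbb Z\times\mathbb Z$ is $\iota=(0,0,1)$. Define

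$$f(x)=\min_{(x,y,z)}\{c(x,y,z)+g(y)+g'(z)\},$$

and define the *slack* of $e=(x,y,z)$ as

$$\sigma(e)=c(e)+g(y)+g'(z)-f(x).$$

The slack is zero for back-pointers and positive for all other rules. Positive slacks are pairwise distinct: their last two coordinates have the form $(i-j,\,i^2-j^2)$ with $i=i(e)\ne j$, and this pair determines $i$.

**The samples.** Choose sets $X,Y,X'\subseteq[w]$ by independent coin tosses, with inclusion probabilities $1/q$, $1/q$ and $1/q^3$. The fingerprint records these sets, the values of $f$ on $X\cup X'$, and the values of $g$ on $Y$.

### 4.1 Eliminating $g'(z)$

The fingerprint determines the following minima over rules, where an empty minimum is $+\infty$:

$$\alpha(z)=\min_{x'\in X,\;y'\in Y}\{c(x',y',z)+g(y')-f(x')\},$$

$$\beta(y,z)=\min_{x'\in X}\{c(x',y,z)-f(x')\},\qquad \gamma(x,z)=\min_{y'\in Y}\{c(x,y',z)+g(y')\}.$$

Say that $e=(x,y,z)$ *passes at $(s,t)$* if

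$$c(e)+t-s\le\alpha(z),\qquad c(e)-s\le\beta(y,z),\qquad c(e)+t\le\gamma(x,z).\tag{1}$$

Increasing $s$ or decreasing $t$ preserves (1). We allow $t=-\infty$, in which case only the middle inequality matters. A rule *survives* if it passes at $(f(x),g(y))$.

**Lemma 4.1** *Every back-pointer survives, and the expected number of survivors is at most $2wq^2$.*

**Proof:** The term $g'(z)$ cancels when we compare the slacks of two rules with the same $z$. Thus $e=(x,y,z)$ survives exactly when $\sigma(e)\le\sigma(x',y',z)$ for all rules with $x'\in X\cup\{x\}$ and $y'\in Y\cup\{y\}$. This holds when $\sigma(e)=0$.

The condition does not depend on whether $x\in X$ or $y\in Y$. Hence the probability that $e$ survives with $x\in X$ and $y\in Y$ is $\Pr[e\text{ survives}]/q^2$. In that event $e$ has the least slack among the rules in $X\times Y\times\{z\}$. For a given $z$, at most one rule of positive slack can have this property.

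So each $z$ has at most $q^2$ survivors of positive slack in expectation. There are $w$ back-pointers in addition. ∎

### 4.2 Eliminating $g(y)$

Let $\varphi(x,y)$ be the largest $t$ for which some rule $(x,y,z)$ passes at $(f(x),t)$. It is $+\infty$ if there is no upper limit, and $-\infty$ if no finite $t$ works. Then $\varphi(x,y)\ge g(y)$ exactly when some rule $(x,y,z)$ survives.

The fingerprint determines

$$M(y)=\max_{x\in X'}\varphi(x,y),$$

where an empty maximum is $-\infty$. Call $y$ *special* if $M(y)\ge g(y)$, and add the special states and their values $g(y)$ to the fingerprint. Define

$$a(y)=\begin{cases}g(y)&\text{if $y$ is special,}\\ M(y)+\iota&\text{otherwise.}\end{cases}$$

In both cases $a(y)\le g(y)$. Call $(x,y)$ *plausible* if some rule $(x,y,z)$ passes at $(f(x),a(y))$. Every pair $(x,y_x)$ is plausible.

**Lemma 4.2** *In expectation there are at most $2w/q$ special states and at most $2wq^3$ plausible pairs.*

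**Proof:** Fix $X$ and $Y$. This fixes $\varphi$ and the survivors, and leaves $X'$ random. A special $y$ belongs to a survivor $(x,y,z)$ with $x\in X'$. By Lemma 4.1, the expected number of special states is at most $2wq^2/q^3$.

A plausible pair with $y$ special extends to a survivor. If $y$ is not special, a plausible pair has $\varphi(x,y)>M(y)$. Sort the states $x$ by decreasing $\varphi(x,y)$. Those with $\varphi(x,y)>M(y)$ come before the first member of $X'$, so there are at most $q^3$ of them in expectation. The total is at most $2wq^2+wq^3\le2wq^3$. ∎

### 4.3 Eliminating $f(x)$

Let $\psi(x,y)$ be the least $s$ for which some rule $(x,y,z)$ passes at $(s,a(y))$, again allowing $\pm\infty$. It is determined by the fingerprint for every $x$, sampled or not. A pair is plausible exactly when $\psi(x,y)\le f(x)$.

The list of $x$ consists of the $q^4$ states $y$ with the smallest $\psi(x,y)$. Ties are broken by $y$, and states with $\psi=+\infty$ are omitted. If the list misses $y_x$, we call $x$ an *exception*, add $(x,y_x)$ to the fingerprint, and use the list $\{y_x\}$ instead.

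An exception belongs to more than $q^4$ plausible pairs. Hence there are at most $2w/q$ exceptions in expectation. The samples, special states and exceptions together number at most $7w/q$ in expectation. We resample until they number at most $14w/q$. By Markov's inequality this takes at most two trials on average.

**Implementation details:** Process the rules in groups with the same $z$. One sweep of a group computes $\alpha(z)$, $\beta(\cdot,z)$ and $\gamma(\cdot,z)$ in arrays of length $w$. A second sweep solves (1) for $t$ or for $s$, in constant time per rule. A third clears the entries used. In this way $M$, and then $a$, are computed in $O(R)$ time.

To produce the lists for at most $w/q^4$ states $x$, go through the groups again. For each such $x$ keep the best $q^4$ distinct states $y$ seen so far, each with its least threshold. A state belonging to the final list enters when its least threshold is seen, and is never evicted afterwards. This takes $O(q^4R)$ time and $O(w)$ space.

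To find the exceptions, we produce all the lists in $O(q^4)$ such batches. This completes the proof of Lemma 3.1. ∎

## 5 The square root is optimal for nested scans

Here an algorithm keeps at most $S$ bits between reads. Each read reveals a whole vector $\theta_v$ and may be followed by unlimited computation, coin tosses and output. The output is write-only, and lists each node once with its state. The decision to rewind is recorded in the memory, and may depend on everything the algorithm knows. We count only reads.

### 5.1 The instance

Let $d\ge64$ be a multiple of 32 and let $r\ge40\log d$ be a multiple of 8. Put

$$D=2^{r/8}\ge d^5,\qquad m=D^d,\qquad w=mD,\qquad K=d/32 .$$

Every path from the root to a leaf goes through $K$ stages. A stage has $d$ *mixing* nodes, followed by $r$ *copying* nodes. Copying nodes have two children. Mixing nodes have two children if $r\ge d$, and one child otherwise.

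The height is $h=K(d+r)$. If $r\ge d$, the tree is complete and $\log n\le dr/16+1$. Otherwise it has $2^{Kr}$ leaves and at most $2d\,2^{(K-1)r}\le2^{Kr}$ nodes with one child. In both cases $n\le w$, $\log n=\Theta(dr)=\Theta(\log w)$, and at least a third of the nodes are leaves.

Each node receives a *lane* in $\mathbb Z_D^d$, and the root receives $0$. A copying node passes its lane to its children. The $i$-th mixing node of a stage has its own independent, uniformly random table $\tau:\mathbb Z_D^{d-1}\to\mathbb Z_D$. It passes on its lane $x$ with $\tau(x_{-i})$ added to coordinate $i$. Here $x_{-i}$ denotes the other coordinates. This map, a Feistel step, is a permutation.

To express this as a tree program, use states $(x,a)\in\mathbb Z_D^d\times\mathbb Z_D$. The rules have cost zero and allow the children arbitrary second components. They give both children the lane $x$, with $a$ added to coordinate $i$ at an $i$-th mixing node. The data vector charges 1 for $a\ne\tau(x_{-i})$ at a mixing node, and for $a\ne0$ at any other node. The root also charges 1 for $x\ne0$. The unique optimum has cost zero and contains all the lanes.

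### 5.2 Short advice does not predict a lane

For a random lane $Z$, let $\Delta(Z\mid V)$ be the expected total variation distance between its law given $V$ and the uniform law. Conditioning on more information cannot decrease $\Delta$. A function of $V$ guesses $Z$ with probability at most $1/m+\Delta(Z\mid V)$. We use standard facts about entropy [7].

**Lemma 5.1** *Let $F$ be the permutation defined by the tables $\boldsymbol\tau$ of $d$ consecutive mixing nodes. Suppose $W$ is independent of $\boldsymbol\tau$ and $I(\boldsymbol\tau;V\mid W)\le s$. If $U$ is a uniform lane independent of all these, then for every integer $t\ge1$,*

$$\log m-H(F(U)\mid U,V,W)\le\frac st+\frac{tD}{m}\log m .$$

**Proof:** Take independent copies $U_1,\dots,U_t$ of $U$. The difference $F(U_k)-U_k$ lists the $d$ table entries used by $U_k$. Reveal these $td$ entries in order of $k$, and then of the step.

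An entry not used before is uniform, given all the $U_k$ and the earlier entries. For fixed tables, the $t$ lanes arriving at any step are independent and uniform. Hence a given entry was used before with probability at most $tD/m$. It follows that

$$H\big((F(U_k))_k\mid(U_k)_k\big)\ge t\,(1-tD/m)\log m .$$

Conditioning on $(V,W)$ lowers this by at most $s$. By subadditivity, the result is at most $t\,H(F(U)\mid U,V,W)$. ∎

### 5.3 One scan gains one stage

Assume $S\le wD$. Attach a sequence of random strings to each node, the $k$-th to be used when that node is read for the $k$-th time. Fix all these strings. The algorithm is now deterministic, except that a step may depend on how often the current node has been read. We average over the strings at the end.

Choose a uniformly random root-to-leaf path. All quantities below are conditioned on the path and then averaged over it. Let $u_j$ be the first copying node of stage $j$ on the path, and let $Z_j$ be its lane.

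Let $\Pi_j$ record the memory at the start and end of each of the first $j$ scans of $u_j$, with a blank for a scan that does not occur. Put $\varepsilon_j=\Delta(Z_j\mid\Pi_j)$.

Fix $j<K$. Let $\mathrm{In}$ be the data in the subtree of $u_j$, and $\mathrm{Out}$ the remaining data. The memory at the end of a scan is determined by $\mathrm{In}$ and the starting memories so far. The next starting memory, or its absence, is determined by $\mathrm{Out}$ and the ending memories so far. So each value of $\Pi_j$ corresponds to a product event, and

$$\mathrm{In}\text{ and }\mathrm{Out}\text{ are independent given }\Pi_j.\tag{2}$$

The lane $Z_j$ is a function of $\mathrm{Out}$. We have $Z_{j+1}=F(Z_j)$, where $F$ is defined by the tables $\boldsymbol\tau$ of the $d$ mixing nodes just above $u_{j+1}$.

Let $W$ be the part of $\mathrm{In}$ that comes no later than $u_{j+1}$ in post-order. It does not include $\boldsymbol\tau$.

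Set $B=1$ if $u_j$ has fewer than $j$ scans, or if its first $j$ scans contain more than $j$ scans of $u_{j+1}$. Otherwise set $B=0$. The bit $B$ is a function of $(\Pi_j,\mathrm{In})$.

**Lemma 5.2** *For an independent uniform lane $U$, we have $\Delta(F(U)\mid U,\Pi_j,B,W)\le1/d$.*

**Proof:** There are $2^r=D^8$ nodes at distance $r$ below $u_j$. Let $G_1,G_2,\dots$ be the data of their subtrees, from left to right. The path enters a uniformly random one, say number $c$.

Then $W$ consists of $G_1,\dots,G_{c-1}$ and part of $G_c$, and $\boldsymbol\tau$ is another part of $G_c$. By the chain rule,

$$I(\boldsymbol\tau;\Pi_j\mid W)\le I(G_c;\Pi_j\mid G_1,\dots,G_{c-1}).$$

The right sides sum over $c$ to at most $H(\Pi_j)\le2K(S+1)\le dmD^2$. Thus on average

$$I(\boldsymbol\tau;\Pi_j,B\mid W)\le dm/D^6+1 .$$

Apply Lemma 5.1 with $t=m/D^3$. The average loss of entropy is at most

$$\frac d{D^3}+\frac{D^3}m+\frac{d\log D}{D^2}\le\frac1D .$$

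By Pinsker's and Jensen's inequalities, the distance is at most $D^{-1/2}\le1/d$. ∎

**Lemma 5.3** *We have $\varepsilon_1=0$. For $j<K$,*

$$\Delta(Z_{j+1}\mid\Pi_j,\mathrm{In})=\varepsilon_j,\qquad \Delta(Z_{j+1}\mid\Pi_j,B,W,\mathrm{Out})\le\varepsilon_j+1/d,\tag{3}$$

*and $\varepsilon_{j+1}\le\varepsilon_j+1/d$.*

**Proof:** The first scan of $u_1$ ends before any proper ancestor of $u_1$ is read. The tables of those ancestors make $Z_1$ uniform, so $\varepsilon_1=0$.

Let $\delta$ be the distance from uniform of the law of $Z_j$ given $\Pi_j$, so that $\mathbb E\,\delta=\varepsilon_j$. Let $\kappa(z)\in[0,1]$ be the distance from uniform of the law of $F(z)$ given $(\Pi_j,B,W)$. Its average $\bar\kappa$ over all lanes $z$ satisfies $\mathbb E\,\bar\kappa\le1/d$, by Lemma 5.2. From (2) we get three facts.

- Given $(\Pi_j,\mathrm{In})$, the distance of $Z_{j+1}$ from uniform is $\delta$, since $F$ is a known permutation.
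- Given $(\Pi_j,B,W,\mathrm{Out})$, the distance is $\kappa(Z_j)$.
- $\mathbb E[\kappa(Z_j)\mid\Pi_j,\mathrm{In}]\le\bar\kappa+\delta$.

These prove (3).

If $B=1$, then $\Pi_{j+1}$ is determined by $(\Pi_j,\mathrm{In})$, since all the scans it describes lie within those described by $\Pi_j$.

If $B=0$, each of the first $j$ scans of $u_j$ contains exactly one scan of $u_{j+1}$. The head reads only nodes of $W$ until that scan ends. It does not return to them during the same scan of $u_j$, as that would start another scan of $u_{j+1}$. The $(j+1)$-st scan of $u_{j+1}$, if there is one, is the first within the $(j+1)$-st scan of $u_j$. The starting memory of the latter is determined by $(\Pi_j,\mathrm{Out})$. So in this case $\Pi_{j+1}$ is determined by $(\Pi_j,W,\mathrm{Out})$.

Reveal $\Pi_j$ and $B$. Then reveal $\mathrm{In}$ if $B=1$, and $(W,\mathrm{Out})$ if $B=0$. This determines $\Pi_{j+1}$, and therefore

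$$\varepsilon_{j+1}\le\mathbb E[B\delta]+\mathbb E[(1-B)(\bar\kappa+\delta)]\le\varepsilon_j+1/d .\qquad∎$$

**Theorem 5.4** *Suppose a nested-scan algorithm for the program of Section 5.1 uses at most $w\,2^{r/8}$ bits, and is correct with probability at least $1/2$ on every input. Then on some input it makes $\Omega(nd)$ reads in expectation.*

**Proof:** Take $j=K-1$, and suppose $u_j$ is scanned at most $j$ times. The lane $Z_K$ is output either during one of these scans or outside them. In the first case the output value is a function of $(\Pi_j,\mathrm{In})$. In the second it is a function of $(\Pi_j,\mathrm{Out})$.

By Lemma 5.3, the probability that at least one of these two guesses is right is at most

$$2/m+2\varepsilon_{K-1}+1/d\le2/m+2K/d\le1/8 .$$

This holds for every fixing of the random strings. Hence $u_{K-1}$ is scanned at least $K$ times with probability at least $3/8$. Each scan reads the random leaf at the end of the path. There are at least $n/3$ leaves, so the expected number of reads is at least $nK/8$. ∎

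When $r\le d$ we have $h=\Theta(d^2)$, so the bound is $\Omega(n\sqrt h)$. On these instances Theorem 3.3 uses $O(w\log^2w)=O(wd^4)$ bits, which is within the memory allowed for large $d$. The two theorems therefore match. As $r$ decreases from $d$ to about $40\log d$, the height grows from $\Theta(\log n)$ to $\Theta((\log n/\log\log n)^2)$.

When $r\ge d$ the tree is complete and the bound is $\Omega(n\log n/r)$. This is matched by storing the back-pointers of $\Theta(r)$ levels in each scan. So on these trees the overhead remains $\Theta(\sqrt{\log n})$ as the memory grows from $O(w\log^2w)$ to $w\,2^{\Theta(\sqrt{\log n})}$ bits.

The restriction on access is essential to this proof. These instances are easy if the data can be read from the root downwards.

## 6 Random access does not give constant overhead

Now the input is read-only with random access, and the output is write-only. A step reads at most one leaf or outputs at most one state, in any order. The algorithm may be nonuniform, and $S$ counts all of its memory in bits.

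Take a complete binary tree with a bit at each of its $N=(n+1)/2$ leaves. Let $\pi(v)$ be the parity of the bits below $v$. Let $\lambda(v)$ be the sum modulo 2 of $\pi(u)$ over all ancestors $u$ of $v$, including $v$.

The pairs $(\lambda(v),\pi(v))$ form the unique zero-cost solution of a program with four states. Its rules have cost zero and take $(\lambda,\pi)$ to $(\lambda\oplus\pi_L,\pi_L)$ and $(\lambda\oplus\pi_R,\pi_R)$ whenever $\pi_L\oplus\pi_R=\pi$. A leaf charges 1 if $\pi$ differs from its bit. The root charges 1 if $\lambda\ne\pi$.

**Theorem 6.1** *An algorithm for this program that uses $S\ge\log n$ bits, and is correct with probability at least $1/2$ on every input, has worst-case running time $\Omega(n\log n/\log S)$.*

**Proof:** We may assume the running time is at most $N^2$. Fix the coins so that the algorithm is correct on at least half the inputs. There are at most $N^22^S$ configurations, counting the time as part of a configuration. We consider only the outputs $\lambda(\ell)$ at leaves $\ell$. These are linear forms in the input over $\mathbb F_2$.

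Start the algorithm from a fixed configuration on a uniformly random input. Call an output *fresh* if its form is outside the span of the bits read and the forms output since that start. Given the history, and given that the earlier outputs were correct, a fresh output is correct with probability $1/2$. So the run reaches $k$ fresh outputs without an error with probability at most $2^{-k}$.

Take $k=\lceil S+2\log N\rceil+2$. By a union bound over configurations, there is an input on which the algorithm is correct and no suffix of its run has $k$ fresh outputs. Fix this input.

Let $t_v$ be the first time that a leaf below $v$ is output, and let $L(v)$ be the number of leaves below $v$. Put $r=\lceil\log2k\rceil=O(\log S)$. Consider a node $v$ of height at least $r+2$, and its $2^r$ descendants $c$ at distance $r$. All but one have $t_c>t_v$. Call such a $c$ *cheap* if there are fewer than $L(c)/4$ reads below $c$ during $(t_v,t_c)$.

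Suppose $c$ is cheap, and let $\ell$ be the leaf output at time $t_c$. Let $c_1$ and $c_2$ be the child and grandchild of $c$ that contain $\ell$. Some bit below $c$ but not below $c_1$ is unread during $(t_v,t_c)$. So is some bit below $c_1$ but not below $c_2$.

Flipping these two bits changes $\pi(c_1)$ and the parity of no other ancestor of $\ell$. Hence it changes $\lambda(\ell)$. It changes no bit read in the interval and no label outside the subtree of $c$. Thus the output at $t_c$ is fresh for the suffix starting just after $t_v$.

Fewer than $k$ of the nodes $c$ can therefore be cheap. At least $2^r-k\ge2^{r-1}$ others have $t_c>t_v$ and are not cheap. They account for at least $L(v)/8$ reads.

Apply this to all nodes $v$ at depths $0,r,2r,\dots$ whose height is at least $r+2$. Along any root-to-leaf path the intervals $(t_v,t_c)$ are disjoint, so no read is counted twice. The total is at least

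$$\frac N8\left\lfloor\frac{\log N-2}{r}\right\rfloor .$$

Writing the output also takes at least $N$ steps, and the theorem follows. ∎

For $S\ge\log^3n$ the bound is attained with $O(S)$ bits. In each scan, store the back-pointers of the top $\lfloor(\log S)/3\rfloor$ levels, and then recurse below them.

## 7 Summary

We studied the space efficiency question of [9] for (min,+) programs on trees whose tables do not shrink under recursion. Fingerprints recover the solution in $O(n+w\log n)$ space with expected overhead $O(\sqrt h)$. In the range of Section 5, no nested-scan algorithm with comparable memory does better. With write-only output and $n^{o(1)}$ bits, even random access cannot give constant overhead for all such programs.

We have not shown that $\sqrt{\log n}$ is necessary under random access when the solution fits in memory, and we leave this open. Our results are asymptotic, and we have not evaluated the algorithm experimentally.
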